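# FACTORIZATION OF PRODUCTS OF RESOLVENTS AND IDENTIFIABILITY OF PRIVATE UTILITIES IN A UNICAST DECENTRALIZED ALGORITHM

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the unicast decentralized algorithm, users on a ring pass around a point, each applying the resolvent of its private utility with a common diminishing step size. We ask whether the messages seen by one user determine the utilities of the others. We first prove that, in a real Hilbert space, a product of resolvents of smooth strongly convex functions, known for all step sizes, determines the number of factors. If no function has an orthogonal quadratic summand, it also determines the functions, up to constants, and their order. We then consider analytic, strongly concave utilities on $\mathbb R^d$ without such summands, an interior optimum with nonresonant Hessian, and step sizes $(n+1)^{-\rho}$. Unless the message in one fixed round lies in a null set, a user who simply obeys the algorithm can identify the number of users and every utility within this class. If the feasible region has an interior point and the number of users is known, occasional test messages also identify generic $C^\infty$ utilities on that region. These are uniqueness results for exact, infinite transcripts.

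*2020 Mathematics Subject Classification.* 47H05, 47J25, 90C25, 93B30.

*Key words and phrases.* Resolvent, factorization, decentralized algorithm, private information, identifiability.

## 1. Introduction

Decentralized methods let the users of a network allocate a resource without reporting their preferences to an operator. Suppose that user $i\in I:=\{1,\dots,K\}$, $K\ge2$, has a utility $\mathcal U^{(i)}=-f_i$ and a feasible set $C_i$ in a real Hilbert space $H\ne\{0\}$. Throughout, $f_i$ is strictly convex and $C^\infty$, $C_i$ is bounded, closed, and convex, and $C:=\bigcap_{i\in I}C_i\neq\emptyset$. We call $(f_i,C_i)_{i\in I}$ a *ring*. Its *solution* $x^*$ is the minimizer of $\sum_{i\in I}f_i$ over $C$.

Iiduka [12] proposed the following method for finding $x^*$, a relative of the iterations in [4, 15]. Put
$$J^{(i)}_\alpha(x):=\operatorname*{argmin}_{y\in C_i}\Big[f_i(y)+\frac1{2\alpha}\|y-x\|^2\Big],$$
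and let $(\alpha_n)_{n\ge0}\subset(0,1]$ be nonincreasing, with $\alpha_n\to0$ and $\sum_n\alpha_n=\infty$.

**Algorithm 1.1** (Unicast decentralized algorithm [12]).

Step 0. User 1 chooses $x_0\in H$ and puts $u_1:=J^{(1)}_{\alpha_0}(x_0)$ and $n:=1$.

Step 1. User 1 sends $u_n$. Users $2,\dots,K$ apply their resolvents in turn, and user 1 receives
$$v_n:=J^{(K)}_{\alpha_n}\cdots J^{(2)}_{\alpha_n}(u_n).$$

Step 2. User 1 puts $u_{n+1}:=J^{(1)}_{\alpha_n}(v_n)$, increases $n$ by one, and returns to Step 1.

The $\alpha_n$-weighted means of the points computed by each user converge weakly to $x^*$ [12, Theorem 3.6]. The premise of [12] is that each user's data are unknown to the others. This appears to remain so during the run, since the *transcript* $(u_n,v_n)_{n\geq1}$ of user 1 contains just one value of a composition in each round. We examine whether it does.

**Problem 1.2.** Does the transcript of user 1 determine $K$ and the individual utilities $\mathcal U^{(2)},\dots,\mathcal U^{(K)}$, up to additive constants?

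Related questions have been studied for gradient methods. In the online method of [18], where the losses change in every round, a node can recover all subgradients only if it hears from all other nodes. References [10, 13] recover objectives or subgradients when all states are observed, and [13] introduces test messages for this purpose. Reference [8] recovers one quadratic utility from its iterates. Reference [7] reaches users who are not neighbors. It assumes a known network, and its reconstruction is exact for linear averaging but models each gradient in gradient descent as a constant vector plus noise. None of these works separates an unknown number of unknown nonlinear functions that are observed only through their composition.

This paper answers Problem 1.2 by way of a factorization theorem. One resolvent determines its function; see [17] for a refinement. A product at one step size does not determine its factors. For example, on $\mathbb R$,
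$$(\mathrm{Id}+\alpha f_2')^{-1}(\mathrm{Id}+\alpha f_1')^{-1}=(\mathrm{Id}+\alpha g')^{-1},\qquad g':=f_2'+f_1'\circ(\mathrm{Id}+\alpha f_2'),$$
so that two users can be mistaken for one. The situation changes when the step size varies, as it must in Algorithm 1.1. We prove the following.

- For smooth strongly convex functions, the product for all step sizes determines the number of factors. It determines the first function up to an orthogonal quadratic summand, and this exception is necessary. In the absence of such summands, it determines all the factors (Theorem 3.2). Almost every quadratic product on $\mathbb R^d$, $d\ge2$, also factors uniquely (Proposition 3.3).
- For such products with analytic data on $\mathbb R^d$, an interior nonresonant solution, and the step sizes $(n+1)^{-\rho}$ suggested in [12], the answer to Problem 1.2 is affirmative outside a null set of messages (Theorem 4.2).
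- If $\operatorname{int}C\neq\emptyset$, test messages remove the conditions on the solution and the step sizes without spoiling convergence. When $H=\mathbb R^d$ and $K$ is known, they also identify generic nonanalytic utilities on $C$ (Theorem 4.4).

To our knowledge, these are the first such results for products of resolvents. Uniqueness theorems for other compositions include those of Ritt [16] for polynomials and Fefferman [9] for neural networks.

Section 2 collects preliminary facts. Section 3 states and proves the factorization theorem. Section 4 applies it to Algorithm 1.1, and Section 5 gives concluding remarks.

## 2. Mathematical preliminaries

### 2.1. Resolvents of Smooth Convex Functions

For a convex $C^\infty$ function $f$, put $J^f_\alpha:=(\mathrm{Id}+\alpha\nabla f)^{-1}$ $(\alpha\geq 0)$. This is a diffeomorphism of $H$. We write $P_D$ for the metric projection onto $D$. The following facts are standard consequences of monotonicity [3] and the implicit function theorem.

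**Proposition 2.1.**

(i) *The map $(\alpha,x)\mapsto J^f_\alpha(x)$ is $C^\infty$ on $[0,\infty)\times H$, and analytic if $f$ is, in the sense that it has local extensions of that class. Moreover, $J_\alpha^f(x)=x-\alpha\nabla f(x)+O(\alpha^2)$.*

(ii) *If $f$ is $\mu$-strongly convex, then $R^f(\varepsilon,p):=(\nabla f+\varepsilon\,\mathrm{Id})^{-1}(p)$ is $C^\infty$ on $(-\mu,\infty)\times H$, and $J^f_{1/\varepsilon}(x)=R^f(\varepsilon,\varepsilon x)$ for $\varepsilon>0$.*

(iii) *$J^{(i)}_\alpha$ is nonexpansive, and $(1+\mu\alpha)^{-1}$-Lipschitz if $f_i$ is $\mu$-strongly convex. It agrees with $J_\alpha^{f_i}$ at $x$ whenever $J_\alpha^{f_i}(x)\in C_i$. As $\alpha\downarrow0$, $J^{(i)}_\alpha(x)\to P_{C_i}(x)$.*

(iv) *The fixed point set of $P_{C_K}\cdots P_{C_2}$ is $\bigcap_{i\ge2}C_i$.*

For a smooth map $\phi(\varepsilon,x)$, we write $\phi_k(x):=\partial_\varepsilon^k\phi(0,x)/k!$. We say that $\phi$ has *polynomial coefficients* if every $\phi_k$ is a continuous polynomial map. By the chain rule, this property is preserved by composition in $x$.

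### 2.2. Power Series and Semialgebraic Sets

Let $\mathcal O$ be the ring of convergent real power series in finitely many variables, $\widehat{\mathcal O}$ the ring of formal series, and $\mathfrak m$ the maximal ideal of $\widehat{\mathcal O}$.

**Proposition 2.2** ([14, Sections 7 and 8]). *Both rings are Noetherian, and $\widehat{\mathcal O}$ is faithfully flat over $\mathcal O$. In particular, for an ideal $\mathfrak b\subset\mathcal O$ and $\widehat{\mathfrak b}:=\mathfrak b\widehat{\mathcal O}$, we have $\widehat{\mathfrak b}\cap\mathcal O=\mathfrak b$, and a nonzerodivisor modulo $\mathfrak b$ remains one modulo $\widehat{\mathfrak b}$. Every ideal of $\widehat{\mathcal O}$ is $\mathfrak m$-adically closed.*

**Proposition 2.3** ([6]). *The projection of a semialgebraic set is semialgebraic. If it has an interior point, the projection map has a $C^1$ section over some nonempty open set. Otherwise, it lies in the zero set of a nonzero polynomial.*

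## 3. Factorization of products of resolvents

### 3.1. Assumptions and Problem Formulation

Let $\mathcal F$ be the set of strongly convex $C^\infty$ functions on $H$. We study the identity
$$J^{f_m}_\alpha\cdots J^{f_1}_\alpha=J^{g_{\tilde m}}_\alpha\cdots J^{g_1}_\alpha\quad\text{for all }\alpha>0,\tag{3.1}$$
where $m,\tilde m\ge1$ and $f_i,g_j\in\mathcal F$. By a quadratic function we mean a continuous polynomial of degree at most two.

**Definition 3.1.** A function $f\in\mathcal F$ has a *quadratic summand* if $f=q\circ P_Z+h\circ P_{Z^\perp}$ for some closed subspace $Z\neq\{0\}$, some quadratic function $q$ on $Z$, and some function $h$ on $Z^\perp$.

In $\mathbb R^d$, this means that the Hessians $\nabla^2f(x)$ have a common eigenvector with a constant eigenvalue. The function $\|x-a\|^2+\|x-a\|^4$ has no quadratic summand. Neither does $\|x\|^2+\sum_j\log(1+e^{\langle a_j,x\rangle})$ if the vectors $a_j$ span $\mathbb R^d$.

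### 3.2. Factorization Theorem

**Theorem 3.2.** *Suppose that (3.1) holds. Then,*

(i) *$\tilde m=m$;*

(ii) *there are a closed subspace $Z$, possibly $\{0\}$, quadratic functions $q,\tilde q$ on $Z$, and a function $h$ on $Z^\perp$ such that*
$$f_1=q\circ P_Z+h\circ P_{Z^\perp},\qquad g_1=\tilde q\circ P_Z+h\circ P_{Z^\perp};$$

(iii) *if none of $f_1,\dots,f_{m-1}$ has a quadratic summand, then $\nabla g_i=\nabla f_i$ for all $i$.*

*Conversely, if $f\in\mathcal F$ has a quadratic summand, there is $g\in\mathcal F$ with $\nabla g\ne\nabla f$ and $J^g_\alpha J^f_\alpha=J^f_\alpha J^g_\alpha$ for all $\alpha>0$.*

Thus, the curves $\alpha\mapsto J_\alpha^f$, for $f\in\mathcal F$ without quadratic summands, generate a free semigroup under pointwise composition. Quadratic functions are typically identifiable as well.

**Proposition 3.3.** *Let $H=\mathbb R^d$, $d\ge2$, and $f_i(x)=\frac12\langle M_ix,x\rangle+\langle b_i,x\rangle$. For almost every tuple $(M_1,\dots,M_m)$ of positive definite matrices and all $b_1,\dots,b_m$, Equation (3.1) implies that $\nabla g_i=\nabla f_i$ for all $i$.*

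### 3.3. Lemmas and Proofs of Theorem 3.2 and Proposition 3.3

We begin by expanding a product at $\alpha=\infty$.

**Lemma 3.4.** *Let $G(\varepsilon,\cdot)$ be a product of $r\ge0$ resolvents $J^f_{1/\varepsilon}$ of functions in $\mathcal F$. Then,*
$$G(\varepsilon,x)-G(\varepsilon,0)=\varepsilon^r\,\Gamma(\varepsilon,x),$$
*where $\Gamma$ is smooth across $\varepsilon=0$ and has polynomial coefficients, and $\Gamma_0$ is a bounded invertible linear operator.*

*Proof.* Each factor $j(\varepsilon,x)=R^f(\varepsilon,\varepsilon x)$ is smooth across $\varepsilon=0$ and has polynomial coefficients. Hence, the same is true of $G$. Moreover,
$$\partial_xj(\varepsilon,x)=\varepsilon\big(\nabla^2f(j(\varepsilon,x))+\varepsilon\,\mathrm{Id}\big)^{-1},$$
and $j(0,x)$ is the minimizer of $f$ for every $x$. The chain rule gives $\partial_xG=\varepsilon^r\Lambda(\varepsilon,x)$, where $\Lambda$ is smooth and $\Lambda(0,x)$ is invertible and independent of $x$. Put $\Gamma(\varepsilon,x):=\int_0^1\Lambda(\varepsilon,tx)x\,dt$. Its coefficients are $G_{k+r}-G_{k+r}(0)$. □

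The next lemma eliminates all factors except the first.

**Lemma 3.5.** *Suppose that (3.1) holds, and put $f:=f_1$ and $g:=g_1$. Then, $\tilde m=m$. Moreover, there are a bounded invertible operator $L$, a vector $c$, and a smooth map $\phi$ with polynomial coefficients and $\phi_0=\mathrm{Id}$ such that*
$$\nabla g(Ly+c)=\nabla f(y),\tag{3.2}$$
$$\nabla f(\phi(\varepsilon,y))+\varepsilon\phi(\varepsilon,y)=\nabla f(y)+\varepsilon(Ly+c).\tag{3.3}$$

*Proof.* Applying Lemma 3.4 to both sides of (3.1) and comparing orders of vanishing gives $\tilde m=m$. Now let $G,\tilde G$ be the products of the last $m-1$ factors on the two sides, with associated maps $\Gamma,\tilde\Gamma$. Put
$$\psi(\varepsilon,x):=R^f(\varepsilon,\nabla g(x)+\varepsilon x).$$
Evaluating (3.1) at $x+\nabla g(x)/\varepsilon$, with $\alpha=1/\varepsilon$, gives $G(\varepsilon,\psi(\varepsilon,x))=\tilde G(\varepsilon,x)$. Subtract the same equation at $x=0$ and divide by $\varepsilon^{m-1}$. We obtain
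$$\Gamma(\varepsilon,\psi(\varepsilon,x))-\Gamma(\varepsilon,\psi(\varepsilon,0))=\tilde\Gamma(\varepsilon,x).$$
At order zero, $\psi_0(x)=\psi_0(0)+\Gamma_0^{-1}\tilde\Gamma_0x$. At order $k$, this identity expresses $\Gamma_0\psi_k(x)$ as a polynomial in $x,\psi_0(x),\dots,\psi_{k-1}(x)$. By induction, $\psi$ has polynomial coefficients.

Write $\psi_0^{-1}(y)=Ly+c$ and $\phi(\varepsilon,y):=\psi(\varepsilon,Ly+c)$. The definition of $\psi$ gives (3.2) at $\varepsilon=0$, and then (3.3). □

**Lemma 3.6.** *Let $F$ be a $C^\infty$ function on a Hilbert space, and let $Q$ be a bounded invertible operator. If $\nabla^2F(z)Qz=\nabla^2F(0)Qz$ for all $z$, then $F$ is quadratic.*

*Proof.* Subtracting the Taylor polynomial of degree two, we may assume that $\nabla F(0)=0$ and $\nabla^2F(z)Qz=0$. The function $\eta(z):=\langle\nabla F(z),Qz\rangle$ then satisfies $\nabla\eta=Q^*\nabla F$, so $\langle\nabla\eta(z),z\rangle=\eta(z)$. Hence, $\eta(tz)=t\eta(z)$ for $t>0$. Since $\eta(tz)=o(t)$, we have $\eta=0$, and therefore $\nabla F=0$. □

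In the setting of Lemma 3.5, let $\mu$ be a strong convexity modulus of $f$, and put
$$M(y):=\nabla^2f(y),\qquad \ell(y):=(L-\mathrm{Id})y+c,$$
$$W:=\{w\in H: M(y)w=M(0)w\text{ for all }y\}.$$
The subspace $W$ is closed. The coefficient of $\varepsilon$ in (3.3) is
$$M(y)\phi_1(y)=\ell(y).\tag{3.4}$$
Thus, $\|\phi_1(y)\|\le\|\ell(y)\|/\mu$. Being a polynomial of linear growth, $\phi_1$ is affine.

**Lemma 3.7.** *The operator $L$ is self-adjoint for the equivalent inner product $[u,v]:=\langle M(0)u,v\rangle$, and the range of $L-\mathrm{Id}$ is contained in $W$.*

*Proof.* Differentiating (3.2) gives $M(y)=\nabla^2g(Ly+c)L$. Hence, $L^*M(y)$ is self-adjoint; that is, $L^*M(y)=M(y)L$. This proves the first assertion and shows that $M(0)^{-1}M(y)$ commutes with $L$.

Fix $\delta>0$. Let $\Pi$ be the spectral projection of $L$, relative to $[\cdot,\cdot]$, for $\{t:|t-1|\ge\delta\}$, and put $E:=\Pi(H)$. Since $M(0)^{-1}M(y)$ commutes with $\Pi$, we have $\langle M(y)e,v\rangle=0$ for $e\in E$ and $v\in\ker\Pi$. Consequently,
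$$f(y)=f(\Pi y)+f(y-\Pi y)-f(0).\tag{3.5}$$

The operator $L-\mathrm{Id}$ is invertible on $E$. Choose $y_0\in E$ with $(L-\mathrm{Id})y_0=-P_Ec$, where $P_E$ refers to the original inner product. Put $F(z):=f(y_0+z)$ for $z\in E$. Pairing (3.4) with vectors in $E$ yields
$$\nabla^2F(z)\,\Pi\phi_1(y_0+z)=(L-\mathrm{Id})z\qquad(z\in E).$$
At $z=0$, this gives $\Pi\phi_1(y_0)=0$, so $Qz:=\Pi\phi_1(y_0+z)$ is linear. Differentiation at zero gives $\nabla^2F(0)Q=(L-\mathrm{Id})|_E$, so $Q$ is invertible on $E$. By Lemma 3.6, $F$ is quadratic, and (3.5) implies that $E\subset W$.

Finally, $\Pi(L-\mathrm{Id})y\to(L-\mathrm{Id})y$ as $\delta\downarrow0$, and $W$ is closed. □

*Proof of Theorem 3.2.* Lemma 3.5 proves (i). To prove (ii), let $W'$ be the $[\cdot,\cdot]$-orthogonal complement of $W$. By Lemma 3.7, $L-\mathrm{Id}$ vanishes on $W'$, so $\ell$ is invariant under translations by $W'$. For $w\in W$, integrating and then differentiating gives
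$$\nabla f(y+w)=\nabla f(y)+M(0)w,\qquad M(y+w)=M(y).\tag{3.6}$$

Put $r_1:=\ell$ and $r_k:=-\phi_{k-1}$ for $k\ge2$. We claim that, for every $k\geq1$,
$$M(y)\phi_k(y)=r_k(y),\tag{3.7}$$
and that $\phi_k$ is $W'$-invariant and takes its values in $W$.

For $k=1$, Equation (3.7) is (3.4). Let $k\ge2$, and suppose that the claim holds below $k$. Then, (3.6) gives
$$\nabla f(\phi(\varepsilon,y))=\nabla f\big(y+\varepsilon^k\phi_k(y)+O(\varepsilon^{k+1})\big)+\sum_{j=1}^{k-1}\varepsilon^jM(0)\phi_j(y),$$
so (3.7) is the coefficient of $\varepsilon^k$ in (3.3).

In either case, $r_k$ is $W'$-invariant. For $w'\in W'$, the polynomial $t\mapsto\phi_k(y+tw')$ is bounded by $\|r_k(y)\|/\mu$, and is therefore constant. For $w\in W$, it follows that
$$M(y+w+w')\phi_k(y)=M(y+w')\phi_k(y+w')=r_k(y).$$
Since $H=W+W'$, this says that $\phi_k(y)\in W$. The claim is proved.

Let $Z\subset W$ be the closed linear span of all $\phi_k(y)$, $k\ge1$, $y\in H$. By (3.7), $M(0)^{-1}\phi_k(y)=-\phi_{k+1}(y)$. Thus, the self-adjoint operator $M(0)^{-1}$ leaves $Z$ invariant. It therefore commutes with $P_Z$, and so does $M(0)$. It follows that $M(y)z=M(0)z\in Z$ for $z\in Z$, which gives the asserted decomposition of $f$.

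Moreover, $\ell(y)=M(0)\phi_1(y)\in Z$. For $x=Ly+c=y+\ell(y)$, Equations (3.2) and (3.6) yield
$$\nabla g(x)-\nabla f(x)=-M(0)\ell(y).$$
The right-hand side is affine in $x$ and lies in $Z$. Hence, $g-f$ is a quadratic function of $P_Zx$, which proves (ii).

If $f_1$ has no quadratic summand, then $Z=\{0\}$, and we can cancel the bijection $J^{f_1}_\alpha=J^{g_1}_\alpha$ in (3.1). Repeating this leaves $J^{f_m}_\alpha=J^{g_m}_\alpha$, which proves (iii).

For the converse, write $f=q\circ P_Z+h\circ P_{Z^\perp}$ and take $g:=2q\circ P_Z+h\circ P_{Z^\perp}$. The resolvents of $q$ and $2q$ commute, and hence so do those of $f$ and $g$. □

*Proof of Proposition 3.3.* We have $\tilde m=m$. Let $\tilde\Gamma$ be associated with $g_2,\dots,g_m$. The product (3.1) is affine, so $p\mapsto\tilde\Gamma(\varepsilon,R^{g_1}(\varepsilon,p))$ is affine for $\varepsilon>0$. Letting $\varepsilon\downarrow0$ shows that $g_1$ is quadratic. The product of the remaining factors is then affine as well. By induction, all $g_i$ are quadratic, with Hessians $\tilde M_i$, say. Inverting (3.1) gives
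$$P(t):=(M_1-t)\cdots(M_m-t)=(\tilde M_1-t)\cdots(\tilde M_m-t).$$

We use the classical description of right divisors by eigenvectors [11]. Almost surely, the $md$ eigenvalues of the $M_j$ are distinct. If $(\lambda,e)$ is an eigenpair of $M_j$, then $\ker P(\lambda)$ is spanned by $(M_m-\lambda)^{-1}\cdots(M_{j+1}-\lambda)^{-1}e$. For $j<m$, this vector is $(M_m-\lambda)^{-1}a$, where $a\ne0$ does not depend on $M_m$.

For almost every $M_m$, no such $a$ is orthogonal to an eigenvector of $M_m$, and hence neither is $(M_m-\lambda)^{-1}a$. Also, the rational function
$$M_m\mapsto\langle(M_m-\lambda)^{-1}a,(M_m-\lambda')^{-1}a'\rangle$$
is not identically zero. Indeed, it is unbounded when an eigenvalue of $M_m$ tends to $\lambda$ while its eigenvector is orthogonal to neither $a$ nor $a'$. Thus, almost surely, two of the $md$ kernels are orthogonal only if both belong to $M_m$.

An orthonormal eigenbasis of $\tilde M_m$ consists of $d\ge2$ vectors from these kernels. Therefore, $\tilde M_m=M_m$. Cancelling and repeating gives $\tilde M_i=M_i$ for all $i$. Finally, the inverse of the product sends $0$ to $\sum_j\alpha(\mathrm{Id}+\alpha M_1)\cdots(\mathrm{Id}+\alpha M_{j-1})b_j$. This polynomial in $\alpha$ determines $b_m,\dots,b_1$ in turn. □

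## 4. Application to the unicast decentralized algorithm

### 4.1. Assumptions and Identifiability Theorems

**Assumption 4.1.**

(A1) Each $f_i$ is real analytic and strongly convex.

(A2) Either none of $f_2,\dots,f_{K-1}$ has a quadratic summand, or $f_2,\dots,f_K$ are quadratic and lie outside the null set of Proposition 3.3.

(A3) $H=\mathbb R^d$ and $x^*\in\operatorname{int}C$.

(A4) If $\lambda_1,\dots,\lambda_d$ are the eigenvalues of $\sum_{i\in I}\nabla^2f_i(x^*)$, then $1,\lambda_1,\dots,\lambda_d$ are linearly independent over $\mathbb Q$.

The nonresonance condition (A4) holds for almost every Hessian. We mark the data of a second ring with tildes. A run is called *free* if each $J^{(i)}_{\alpha_n}$ in it returns the same point as $J^{f_i}_{\alpha_n}$.

**Theorem 4.2.** *Assume (A1)–(A4), and let $\alpha_n=(n+1)^{-\rho}$, $\rho\in(0,1]$. There are an integer $n_0$ and a Lebesgue null set $\mathcal E\subset\mathbb R^d$ with the following property. If a run of Algorithm 1.1 has $u_{n_0}\notin\mathcal E$, then every ring that satisfies (A1) and (A3) and generates the same transcript has*
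$$\tilde K=K,\qquad\nabla\tilde f_i=\nabla f_i\ \text{ on }\mathbb R^d\quad(i=2,\dots,K).$$
*In particular, this holds for almost every $x_0$ whose run is free.*

Suppose that $C$ contains the ball $\{\|x\|\le r\}$ and that $\langle\nabla f_i(x),x\rangle\ge0$ for $\|x\|\geq r$ and all $i$. Then, each $J^{f_i}_\alpha$ maps the ball into itself, so all runs starting there are free.

Assumption (A4) cannot simply be omitted. If $d\geq2$ and all data are radial, a run stays on a line, and adding the squared distance from that line to $f_2$ does not change the transcript.

Next, we allow user 1 to send occasional test messages, an idea used in [13] for a different algorithm. Let $H$ be separable, and let $Y$ be a countable dense subset of $C_1$.

**Algorithm 4.3** (Unicast algorithm with test messages).

Step 0. User 1 chooses rounds $n_1<n_2<\cdots$ with $\sum_k\alpha_{n_k}<\infty$, and a sequence $(y_k)\subset Y$ in which each point of $Y$ occurs infinitely often.

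Step 1. In round $n_k$, user 1 sends $y_k$, records the reply, and keeps its current point for the next round. All other rounds follow Algorithm 1.1.

When $H=\mathbb R^d$, put $m:=K-1$ and $N:=dm(m+1)$. Let $\mathcal G$ be the space of gradients of polynomials of degree at most $N+1$. Write $j_yf\in\mathcal G$ for the Taylor polynomial of degree $N$ of $\xi\mapsto\nabla f(y+\xi)$.

**Theorem 4.4.** *Let $H$ be separable and $\operatorname{int}C\ne\emptyset$. In Algorithm 4.3, the weighted means of all users still converge weakly to $x^*$. Any ring with the same user 1 that returns the same replies has $\tilde C=C$, and the following hold.*

(i) *If both rings satisfy (A1) and the true ring satisfies (A2), then $\tilde K=K$ and $\nabla\tilde f_i=\nabla f_i$ on $H$ for all $i$.*

(ii) *Let $H=\mathbb R^d$ and $\tilde K=K$. There is a nonzero polynomial $\Delta$ on $\mathcal G^m$, depending only on $d$ and $K$, such that, if $\Delta(j_yf_2,\dots,j_yf_K)\neq0$ for a dense set of $y\in C$, then $\nabla\tilde f_i=\nabla f_i$ on $C$ for all $i$.*

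Part (ii) needs neither analyticity nor strong convexity, and its hypothesis is generic. Given any $f_i$, it holds for $f_i+p_i$ for almost all polynomials $p_i$ of degree at most $N+2$, because it suffices to test countably many $y$. Since $N$ is even, the convex polynomials form a cone with nonempty interior in this space.

### 4.2. Lemmas and Proof of Theorem 4.2

Put
$$T(\alpha,x):=J^{f_K}_\alpha\cdots J^{f_2}_\alpha(x),\qquad\Omega(\alpha,x):=J^{f_1}_\alpha(T(\alpha,x)).$$
Proposition 2.1 (i) gives
$$\Omega(\alpha,x)=x-\alpha\sum_{i\in I}\nabla f_i(x)+O(\alpha^2).\tag{4.1}$$

**Lemma 4.5.** *Under (A1) and (A3), there are a ball $B$ centered at $x^*$ and an integer $n_0$ such that every run has $u_{n_0}\in B$. Starting from any $u_{n_0}\in B$, the subsequent rounds are free and $u_n\to x^*$.*

*Proof.* For a small ball $B$ and small $\alpha$, all partial products of $\Omega(\alpha,\cdot)$ map $B$ into $C$. Hence, a round starting in $B$ is free when its step size is small. By (4.1), $\Omega(\alpha,x^*)=x^*+O(\alpha^2)$. Proposition 2.1 (iii) now gives constants $\mu,c>0$ such that, for large $n$ and arbitrary $u_n$,
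$$\|u_{n+1}-x^*\|\le(1+\mu\alpha_n)^{-1}\|u_n-x^*\|+c\alpha_n^2.$$
Since $C_1$ is bounded, $\alpha_n\to0$, and $\sum_n\alpha_n=\infty$, we have $u_n\to x^*$ uniformly over all runs. The same inequality shows that $B$ is invariant for large $n$. □

The next lemma shows that almost every run is a set of uniqueness for analytic functions. Its proof uses a formal Poincaré–Dulac normalization [2]. Independent eigenvalues are used in a similar way to obtain Zariski dense orbits of algebraic maps in [1].

**Lemma 4.6.** *Under the assumptions of Theorem 4.2, there is a null set $\mathcal E\subset B$ such that, for $u_{n_0}\in B\setminus\mathcal E$, no nonzero analytic germ $\gamma$ at $(0,x^*)$ satisfies $\gamma(\alpha_n,u_n)=0$ for all large $n$.*

*Proof.* Choose coordinates in which $x^*=0$ and the Hessian in (A4) is diagonal.

*Step 1. We make the iteration autonomous.* Introduce variables $s$, exponents $\theta$, and monomials $\alpha,t$ in $s$ as follows.

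- If $\rho=p/q$ in lowest terms, let $s=s_1$, $\theta_1=1/q$, $\alpha=s_1^p$, and $t=s_1^q$.
- If $\rho$ is irrational, let $s=(s_1,s_2)$, $\theta=(\rho,1-\rho)$, $\alpha=s_1$, and $t=s_1s_2$.

At $s_i(n):=(n+1)^{-\theta_i}$, these monomials take the values $\alpha_n$ and $1/(n+1)$. In both cases, $\alpha$ divides $t$. The passage from $(s(n),u_n)$ to $(s(n+1),u_{n+1})$ is given by the substitution
$$\sigma:\quad s_i\mapsto s_i(1+t)^{-\theta_i},\qquad x\mapsto\Omega(\alpha,x).$$
It acts on the rings $\mathcal O$ and $\widehat{\mathcal O}$ in the variables $(s,x)$, and it is the identity modulo $\alpha$. Hence, $D:=(\sigma-1)/\alpha$ is well defined, and
$$D(ab)=a\,Db+b\,Da+\alpha\,Da\,Db.\tag{4.2}$$

*Step 2. We normalize $D$.* Put $\kappa:=1$ if $\rho=1$, and $\kappa:=0$ otherwise. Modulo $\mathfrak m^2$, we have $Ds_i\equiv-\kappa s_i$, while $Dx_j+\lambda_jx_j$ is a linear form in $s$ by (4.1). Since $\lambda_j\ne\kappa$, adding a linear form in $s$ to $x_j$ gives a coordinate $y_j$ with $Dy_j\equiv-\lambda_jy_j$. By (4.2),
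$$D(s^ly^k)\equiv-(\kappa|l|+\langle k,\lambda\rangle)\,s^ly^k\pmod{\mathfrak m^{|l|+|k|+1}}.\tag{4.3}$$

There are $w_j\in y_j+\mathfrak m^2$ and $\chi_j\in\mathbb R[[s]]$ with $\chi_j(0)=-\lambda_j$ and $Dw_j=\chi_jw_j$. To construct them, remove the terms $s^ly^k$ of $Dw_j-\chi_jw_j$ degree by degree. If $k$ is not the $j$th unit vector, then $\kappa|l|+\langle k,\lambda\rangle\ne\lambda_j$ by (A4), and we correct $w_j$ by a multiple of $s^ly^k$. Otherwise, we correct $\chi_j$ by a multiple of $s^l$.

Thus, $\widehat{\mathcal O}=\mathbb R[[s,w]]$, and every subspace $\mathbb R[[s]]w^k$ is $D$-invariant. The coordinates $w$ do not depend on the run.

*Step 3. The runs define only countably many ideals.* For a given run, let $\mathfrak b\subset\mathcal O$ be the ideal of germs that vanish at $(s(n),u_n)$ for all large $n$. It is $\sigma$-invariant, and $s_ia\in\mathfrak b$ implies $a\in\mathfrak b$. By Proposition 2.2, $\widehat{\mathfrak b}$ has the same two properties, and hence is $D$-invariant.

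For each $\nu$, the finite-dimensional space $\widehat{\mathcal O}/\mathfrak m^\nu$ is the direct sum of the images of the $\mathbb R[[s]]w^k$. By (4.3), the spectrum of $D$ on the $k$th summand lies in $-\langle k,\lambda\rangle+\mathbb Z$. These sets are disjoint by (A4), so the projections onto the summands are polynomials in $D$. Since $\widehat{\mathfrak b}$ is closed, it follows that
$$\sum_ka_k(s)w^k\in\widehat{\mathfrak b}\quad\Longrightarrow\quad a_k(s)w^k\in\widehat{\mathfrak b}\ \text{ for every }k.\tag{4.4}$$

Consider the ideal $\mathfrak a_k:=\{a\in\mathbb R[[s]]:aw^k\in\widehat{\mathfrak b}\}$. It is closed under division by each $s_i$. It is also $\sigma$-invariant, because $\sigma(w^k)$ is a unit times $w^k$. We claim that $\mathfrak a_k$ is zero or contains $1$.

For rational $\rho$, this holds because a nonzero series in one variable is a monomial times a unit. For irrational $\rho$, the operator $(\sigma-1)/t$ preserves $\mathfrak a_k$. It also preserves each of the spaces $s_1^j\mathbb R[[t]]$ $(j\geq0)$ and $s_2^{-j}\mathbb R[[t]]$ $(j<0)$. Modulo any power of the maximal ideal, its spectrum on the $j$th space lies in $-j\rho+\mathbb Z$, and these sets are disjoint. As in (4.4), $\mathfrak a_k$ contains the components of its elements in these spaces. A nonzero component is again a monomial times a unit, which proves the claim.

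Therefore, $\widehat{\mathfrak b}$ is generated by monomials in $w$, and finitely many suffice. There are only countably many such ideals, and $\mathfrak b=\widehat{\mathfrak b}\cap\mathcal O$.

*Step 4. We construct $\mathcal E$.* For each of these ideals $\mathfrak b$ that contains a germ $\gamma(\alpha(s),x)$ with $\gamma\ne0$, fix one such $\gamma$, defined on a product of an interval and a ball. For all sufficiently large $n$, the analytic function $\gamma(\alpha_n,\cdot)$ is not identically zero, so its zero set is null. The map $u_{n_0}\mapsto u_n$ is the restriction of a diffeomorphism. Hence, the points $u_{n_0}$ whose ideal is $\mathfrak b$ form a null set. Let $\mathcal E$ be the countable union of these sets. □

*Proof of Theorem 4.2.* Apply Lemma 4.5 to both rings. They have the same solution $\lim_n u_n$, and
$$T(\alpha_n,u_n)=v_n=\tilde T(\alpha_n,u_n)$$
for all large $n$. By Lemma 4.6, each coordinate of $T-\tilde T$ vanishes near $(0,x^*)$. Analyticity gives $T=\tilde T$ on $[0,\infty)\times\mathbb R^d$. Theorem 3.2 or Proposition 3.3 now yields the conclusion. On free runs, $u_{n_0}$ is the image of $x_0$ under a fixed diffeomorphism, which proves the last assertion. □

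### 4.3. Lemma and Proof of Theorem 4.4

For $A=(A_1,\dots,A_m)\in\mathcal G^m$, put
$$\Phi(\alpha,\xi):=(\mathrm{Id}+\alpha A_1)\circ\cdots\circ(\mathrm{Id}+\alpha A_m)(\xi),\qquad S_i:=\sum_{j>i}A_j(0)\quad(1\le i\le m).$$
Let $\Theta(A)$ be the Taylor polynomial of total degree $N$ of $(\Phi-\xi)/\alpha$ at $(0,0)$. Then, $\Theta$ is a polynomial map. The following proof compares tangent spaces, as in the theory of weakly defective varieties [5].

**Lemma 4.7.** *There is a nonzero polynomial $\Delta$ on $\mathcal G^m$ such that, if $\Delta(A)\ne0$ and $\Theta(\tilde A)=\Theta(A)$, then $\{\tilde S_1,\dots,\tilde S_m\}\subset\{S_1,\dots,S_m\}$.*

*Proof.* Suppose otherwise. By Proposition 2.3, there is a $C^1$ map $A\mapsto\tilde A$ on a nonempty open set, with $\Theta(\tilde A)=\Theta(A)$, for which the inclusion fails. Choose $A$ in this set with distinct $S_i$. Then, we can select a set $\Sigma$ of $m+1$ distinct vectors from the $S_i$ and $\tilde S_j$.

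Let $V$ be the range of $d\Theta(\tilde A)$. By the chain rule, $V$ also contains the range of $d\Theta(A)$. With $\beta:=\binom{N+1+d}{d}$, we have
$$\dim V\le\dim\mathcal G^m=m(\beta-1).\tag{4.5}$$

Let $p$ be homogeneous of degree $k+1$, where $k\le N$. Varying $A_i$ in the direction $\nabla p$ changes $\Theta$, to first order, by $\nabla p(\xi+\alpha S_i)$ plus terms of degree greater than $k$. The same holds at $\tilde A$. Hence, every vector in the range of
$$\Lambda_k:(p_S)_{S\in\Sigma}\mapsto\sum_{S\in\Sigma}\nabla p_S(\xi+\alpha S)$$
is the part of degree $k$ of an element of $V$ that has no terms of lower degree. Thus, $\dim V\ge\sum_{k=m}^N\operatorname{rank}\Lambda_k$.

Let $k\ge m$ and $(p_S)\in\ker\Lambda_k$. For a fixed $S$, apply the operator $\prod_{S'\ne S}(\partial_\alpha-\langle S',\nabla_\xi\rangle)$. It annihilates all terms except the one indexed by $S$, and shows that $\prod_{S'\ne S}\partial_{S-S'}\,p_S$ has zero gradient. This polynomial is homogeneous of degree $k+1-m\ge1$, so it vanishes.

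A nonzero directional derivative maps the homogeneous polynomials of each degree onto those of the next lower degree. Therefore, $\operatorname{rank}\Lambda_k$ is at least $m+1$ times the number of monomials of degree $k+1-m$ in $d$ variables. Summing over $k$ gives
$$\dim V\ge(m+1)\left[\binom{N+1-m+d}{d}-1\right]\ge(m+1)\left[\beta\Big(1-\frac{dm}{N+2}\Big)-1\right].$$
Together with (4.5) and $N=dm(m+1)$, this implies $2\beta\le N+2$. This contradicts $\beta\ge N+2$. □

*Proof of Theorem 4.4.* The rounds without test messages form a run of Algorithm 1.1 with an admissible step-size sequence. Their weighted means converge weakly to $x^*$ by [12, Theorem 3.6]. The test rounds add bounded terms of finite total weight, so they do not change the limit.

By Proposition 2.1 (iii) and (iv), a point $y\in Y$ belongs to $C$ if and only if the replies to $y$ converge to $y$. Hence, $Y\cap C=Y\cap\tilde C$. Since $Y$ is dense in $C_1$ and $\operatorname{int}C\neq\emptyset$, we obtain $C\subset\tilde C$, and then $\tilde C=C$ by symmetry.

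For $y\in Y\cap\operatorname{int}C$ and small step sizes, no constraint affects the reply. Thus,
$$T(\alpha,y)=\tilde T(\alpha,y)\quad\text{along a sequence }\alpha\downarrow0.\tag{4.6}$$

(i) Analyticity in $\alpha$ extends (4.6) to all $\alpha\geq0$. Continuity extends it to all $y\in\operatorname{int}C$, and analyticity in $y$ extends it to $H$. Apply Theorem 3.2 or Proposition 3.3.

(ii) By (4.6), all $\alpha$-derivatives of $T$ and $\tilde T$ at $\alpha=0$ agree on $Y\cap\operatorname{int}C$, and hence on $\operatorname{int}C$. Therefore, $T$ and $\tilde T$ have the same Taylor series at each $(0,y)$, $y\in\operatorname{int}C$. So do their inverses with respect to $x$. In particular,
$$\Theta(j_yf_2,\dots,j_yf_K)=\Theta(j_y\tilde f_2,\dots,j_y\tilde f_K).$$

Put $S_i(y):=\sum_{j=i+2}^{K}\nabla f_j(y)$ for $0\le i\le m$. The constant term of $\Theta$ gives $\tilde S_0=S_0$. Lemma 4.7 and continuity give $\tilde S_j(y)\in\{S_1(y),\dots,S_m(y)\}$ for all $y\in\operatorname{int}C$ and $1\le j\le m$.

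For $i<i'$, the map $S_i-S_{i'}$ is strictly monotone, so it has at most one zero. Near any point of $\operatorname{int}C$ outside a finite set, we therefore have $\tilde S_j=S_{\pi(j)}$ for a fixed map $\pi$ of $\{1,\dots,m\}$ into itself. Since $\tilde S_j-\tilde S_{j+1}$ is strictly monotone, $\pi(j)<\pi(j+1)$. Hence, $\pi$ is the identity. Taking differences and using continuity gives $\nabla\tilde f_i=\nabla f_i$ on $C$. □

## 5. Conclusion

We proved that a product of resolvents of smooth strongly convex functions without quadratic summands, viewed as a function of the step size, factors uniquely. Under Assumption 4.1 and with step sizes $(n+1)^{-\rho}$, the ordinary transcript of one user in the unicast algorithm determines this product, except on a null set of messages. The diminishing step size that makes the algorithm converge thus also reveals the number of users and their individual utilities. Test messages extend the conclusion to boundary solutions, arbitrary admissible step sizes, and, for a known number of users in $\mathbb R^d$, generic smooth utilities on the feasible region.

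The results assume exact messages and infinitely many rounds, and they do not identify the individual feasible sets. How accurately the utilities can be recovered from finitely many rounded messages remains open.

## References

[1] E. Amerik, F. Bogomolov, and M. Rovinsky, *Remarks on endomorphisms and rational points*, Compos. Math. **147** (2011), 1819–1842.

[2] V. I. Arnold, *Geometrical Methods in the Theory of Ordinary Differential Equations*, 2nd ed., Springer, New York, 1988.

[3] H. H. Bauschke and P. L. Combettes, *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*, 2nd ed., Springer, Cham, 2017.

[4] D. P. Bertsekas, *Incremental proximal methods for large scale convex optimization*, Math. Program. **129** (2011), 163–195.

[5] L. Chiantini and C. Ciliberto, *Weakly defective varieties*, Trans. Amer. Math. Soc. **354** (2002), 151–178.

[6] L. van den Dries, *Tame Topology and O-minimal Structures*, Cambridge University Press, 1998.

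[7] A. El Mrini, E. Cyffers, and A. Bellet, *Privacy attacks in decentralized learning*, Proc. 41st International Conference on Machine Learning, 2024; arXiv:2402.10001.

[8] F. Farokhi, I. Shames, M. G. Rabbat, and M. Johansson, *On reconstructability of quadratic utility functions from the iterations in gradient methods*, arXiv:1509.05500.

[9] C. Fefferman, *Reconstructing a neural net from its output*, Rev. Mat. Iberoamericana **10** (1994), 507–555.

[10] S. Gade and N. H. Vaidya, *Private learning on networks*, arXiv:1612.05236.

[11] I. Gohberg, P. Lancaster, and L. Rodman, *Matrix Polynomials*, Academic Press, New York, 1982.

[12] H. Iiduka, *Unicast decentralized algorithm for solving centralized optimization problems in network resource allocation*, J. Nonlinear Convex Anal. **13** (2012), 31–48.

[13] Y. Lou, L. Yu, and S. Wang, *Privacy preservation in distributed subgradient optimization algorithms*, arXiv:1512.08822.

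[14] H. Matsumura, *Commutative Ring Theory*, Cambridge University Press, 1986.

[15] G. B. Passty, *Ergodic convergence to a zero of the sum of monotone operators in Hilbert space*, J. Math. Anal. Appl. **72** (1979), 383–390.

[16] J. F. Ritt, *Prime and composite polynomials*, Trans. Amer. Math. Soc. **23** (1922), 51–66.

[17] E. Vilches, *Proximal determination of convex functions*, arXiv:2007.03798.

[18] F. Yan, S. Sundaram, S. V. N. Vishwanathan, and Y. Qi, *Distributed autonomous online learning: regrets and intrinsic privacy-preserving properties*, arXiv:1006.4039.
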